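# Exact Shortcut Unlearning from Polylogarithmically Many Fine Masks

Claude

*Autonomous unpublished manuscript*

## Abstract

A segmenter trained on bounding boxes can learn the artefacts inside the boxes as shortcuts. Certified unlearning of the surplus pixels has been proposed as a remedy, but those pixels are known only on images that an expert has outlined. We ask how many of $N$ images must be outlined to obtain, with a certificate, the model that all $N$ fine masks would have produced. For linear decoders on $d$ frozen features, the answer is $d^{3/2}$ up to logarithmic factors. We assume that some decoder realises the masks, that contours are smooth and well conditioned, and that the pixel grid has a random sub-pixel offset. We assume no distribution on images, features or artefacts. Our operator reads only the number of lesions from each coarse annotation. It recovers every pixel of every fine mask without error, which gives $\varepsilon=\delta=0$ for any training algorithm. A matching lower bound holds for every finite $\varepsilon$ and every fixed $\delta<1/2$. The upper bound extends to analytic nonlinear decoders and to datasets with outlying masks.

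## 1 Introduction

Medical image models exploit cues such as surgical ink and chest tubes (Winkler et al., 2019; Saab et al., 2022). Pixel-level masks exclude these cues from the training target, but they cost far more than boxes. Anonymous (2027) propose to train on coarse masks and then unlearn the pixels that the fine masks exclude. They prove that a certified operator has nearly the spurious information of a model trained on fine masks.

That guarantee leaves the annotation cost open. The forget set is the difference between a coarse mask and a fine mask, so it is unknown on every image that has not been refined. An operator that removes the known part is certified only against a reference that lacks the remaining fine masks. The reference one wants has all of them.

General results suggest that this reference is out of reach. Labelling $N$ points by an unknown halfspace can require all $N$ labels, even in the plane (Dasgupta, 2004). Error-free learning needs polynomially many labels even for the uniform distribution on a ball (Hopkins et al., 2020).

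We show that segmentation escapes these bounds, for two reasons. First, the logit vanishes on a contour, so a mask supplies approximate linear *equations* on the decoder. Second, the coarse annotation says how many lesions there are. Once that many closed contours have been located, everything outside them is background. This includes an artefact whose features have never been seen before.

**Our Contributions.**

- **Exact unlearning of an unknown forget set.** A one-pass operator recovers all $N$ fine masks from $\tilde O(d^{3/2})$ of them (Theorem 3.3). It never errs, and only its cost is random.
- **A matching lower bound.** Every certified operator needs $\Omega(d^{3/2})$ fine masks when the reference fits its training data (Theorem 4.1). Relaxing the certificate saves at most logarithmic factors.
- **Shortcut removal at the full-data rate.** The resulting model has spurious information $\tilde O(d/N)$ per pixel, for every artefact at once (Corollary 3.4). No artefact is ever annotated.

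## 2 Theoretical Formulation

### 2.1 Preliminaries

**Scenes and pixels.** Lengths are measured in pixels, and the frame is $\Omega=[0,n]^2$. A *scene* is a measurable feature field $\phi_i:\Omega\to\mathbb R^d$ with $\|\phi_i\|\le B$, where $B\ge1$. It represents the output of a frozen encoder. The scenes $\phi_1,\dots,\phi_N$ are arbitrary and fixed. Scene $i$ is sampled at the pixels
$$P_i=U_i+\{0,\dots,n-1\}^2,$$
where the *offsets* $U_i$ are independent and uniform on $[0,1)^2$. Thus the grid is not aligned with the anatomy. We also allow a separable Hilbert space in place of $\mathbb R^d$.

**Decoders.** Let $W$ be a known closed convex subset of the unit ball. A decoder $w\in W$ has logit $g_{i,w}(u)=\langle w,\phi_i(u)\rangle$ and mask $Y_i^w(v)=\mathbf 1[g_{i,w}(v)\ge0]$ for $v\in P_i$.

### 2.2 The Data Model

**Assumption 2.1** (Smooth logits). There is a known $\kappa\ge1$ such that, for all $i$ and all $w\in W$, we have $\|\nabla g_{i,w}\|\le\kappa$ and $\nabla g_{i,w}$ is $\frac1{100\kappa}$-Lipschitz.

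**Definition 2.2** (Admissible decoder). A decoder $w\in W$ is *admissible* if each of its logits $f=g_{i,w}$ satisfies:

1. $\|\nabla f\|\ge1$ wherever $|f|\le2\kappa$;
2. $f\le-15\kappa$ on $\partial\Omega$;
3. the background $\{f<0\}$ is connected.

The *lesions* are the connected components of $\{f\ge0\}$.

In words, contours are sharp, lesions lie inside the frame, and lesions have no holes. The fine masks are $Y_i=Y_i^{w^*}$ for an unknown admissible $w^*$, fixed before the offsets are drawn. We write $f_i=g_{i,w^*}$ and call $\Gamma_i=\{f_i=0\}$ the *contour*.

The coarse annotation is one bounding box per lesion. Our operator uses only the number $k_i$ of boxes. If images have at most one lesion, the image-level diagnosis is enough.

*Remark 2.3 (Scope of the assumptions).* The decoders in the unit ball that satisfy Assumption 2.1 form a closed convex set determined by the scenes. Taking this set as $W$, the assumptions concern the true logits alone.

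The numerical constants ask for sufficient resolution. Suppose that logits $G$ on the unit square have gradients bounded by $\kappa$ and Hessians bounded by $M$. Suppose also that the true logit has slope at least $1$ on $\{|G|\le b\}$ and is at most $-b$ on the border. Then $nG(\cdot/n)$ meets all the numerical conditions once $n\ge\kappa\max(100M,15/b)$. So $\kappa$ is a ratio of slopes and does not grow with $n$.

### 2.3 Certified Unlearning with an Unknown Forget Set

Let $D_{\rm fine}$ be the dataset carrying all $N$ fine masks. As in Anonymous (2027), the forget set consists of the pixels that the coarse annotations mark as foreground and the fine masks do not. Here it is hidden.

**Definition 2.4** (Certificate and cost). An operator $\mathcal U$ receives the scenes, the offsets, the coarse annotations and a model trained on them. It may request fine masks adaptively. It is *$(\varepsilon,\delta)$-certified* for a learner $\mathcal A$ if, for all offsets, all admissible $w^*$ and all measurable sets $\mathcal T$ of models,
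$$\mathbb P(\mathcal U\in\mathcal T)\le e^\varepsilon\,\mathbb P(\mathcal A(D_{\rm fine})\in\mathcal T)+\delta,$$
and the same holds with the two models exchanged. Its *cost* is the expected number of requests, over the offsets and its own randomness.

The certificate is the standard one (Sekhari et al., 2021) and must hold for each fixed dataset. The randomness of the offsets enters only the cost.

## 3 From Lesion Counts to Exact Unlearning

### 3.1 The Operator

The operator keeps the set $V$ of decoders consistent with the masks so far. On a new image it finds the pixels where every such decoder has a small logit. These pixels lie near the true contour. If they enclose as many regions as there are boxes, no other lesion can exist, and this yields further constraints on the decoder.

> **Algorithm 1: Exact refinement**
>
> Set $V_1=W$. For $i=1,\dots,N$:
>
> 1. Run $\mathrm{Infer}(V_i,i)$. If it returns a mask, call it $\hat Y_i$. Otherwise request $\hat Y_i=Y_i$.
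> 2. Set $V_{i+1}=\{w\in V_i:(2\hat Y_i(v)-1)\,g_{i,w}(v)\ge0\text{ for all }v\in P_i\}$.
>
> Return the result of $\mathcal A$ on the masks $\hat Y_1,\dots,\hat Y_N$.
>
> **Subroutine $\mathrm{Infer}(V,i)$**
>
> - **Locate.** Let $Z$ be the union of the closed unit squares centred at the pixels $v$ with $\sup_{w\in V}|g_{i,w}(v)|\le\kappa$. Call a pixel *far* if its distance from $Z$ exceeds $4\kappa$.
> - **Count.** Abstain unless exactly $k_i+1$ components of $\Omega\setminus Z$ contain a far pixel.
> - **Constrain.** Let $V'$ consist of the $w\in V$ with $g_{i,w}\le-2\kappa$ at the far pixels in the component containing $\partial\Omega$, and $g_{i,w}\ge2\kappa$ at all other far pixels.
> - **Decide.** If all $w\in V'$ give the same mask, return it. Otherwise abstain.

Each call uses a flood fill and $O(n^2)$ linear optimisations over a convex set. These are linear programs when $W$ is a polytope.

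### 3.2 Theoretical Analysis

The first two results are deterministic (proofs in Appendices A.2 and A.3).

**Proposition 3.1** (Soundness). *If $w^*\in V\subseteq W$, then $\mathrm{Infer}(V,i)$ returns $Y_i$ or abstains.*

**Proposition 3.2** (Abstention is decided on the contour). *Let $w^*\in V\subseteq W$ and $e(u)=\sup_{w\in V}|g_{i,w}(u)|$. If $\mathrm{Infer}(V,i)$ abstains, then some $u\in\Gamma_i$ satisfies*
$$\operatorname{dist}(u,P_i)\le14\,e(u).$$

Uncertainty away from the contour therefore never causes a request. The decoders in $V$ may disagree completely about a chest tube.

It remains to bound how often a pixel falls this close to an uncertain contour point. A pixel that falls about $\sqrt d$ times closer gives a much sharper constraint, and its side of the contour is a fair coin. We show that at each scale only $\tilde O(d)$ such constraints can be informative. This accounts for the exponent $3/2$.

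### 3.3 Main Result: Exact Unlearning from Few Fine Masks

Let $\Lambda=\log(nNB)$ and $\tau=(nN)^{-5}$. Define the effective dimension
$$d_e=\max\Big\{1,\ \sup\log\det\Big(I+\tau^{-2}\sum_{j=1}^Nx_jx_j^\top\Big)\Big\},$$
where the supremum is over feature vectors $x_j$ occurring in the scenes. In $\mathbb R^d$ we have $d_e\le\max\{1,d\log(1+NB^2\tau^{-2})\}=O(d\Lambda)$.

**Theorem 3.3** (Exact unlearning). *Under Assumption 2.1, for every admissible $w^*$ and all offsets, Algorithm 1 has $\hat Y_i=Y_i$ for every $i$. It is therefore $(0,0)$-certified for every learner $\mathcal A$. Its cost is at most*
$$Q=C\kappa^2d_e^{3/2}\Lambda^3,$$
*where $C$ is an absolute constant. In $\mathbb R^d$ this is $O\big(\kappa^2d^{3/2}\log^{9/2}(nNB)\big)$.*

The proof is in Appendices A.4 and A.5. The learner $\mathcal A$ may use any architecture. Since the whole forget set is recovered, the final retraining can also be replaced by any faster certified operator. That operator's certificate then refers to $D_{\rm fine}$.

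### 3.4 Consequences

The following are proved in Appendix A.6. The first bounds the global spurious information of Anonymous (2027),
$$\mathcal S_{\rm global}(\hat Y)=\sum_v\mathbb P(\hat Y_v=1)\,I(S_v;Y_v\mid\hat Y_v=1),$$
where $S$ is an artefact mask and $v$ ranges over the $n^2$ pixel indices of a fresh image.

**Corollary 3.4** (Shortcut removal). *Suppose the scenes in $\mathbb R^d$ are drawn independently from any distribution obeying the data model, and $\mathcal A$ returns a linear decoder that fits its training masks. With probability at least $1-\delta_0$, the output of Algorithm 1 errs anywhere on a fresh image with probability at most*
$$\alpha=O\Big(\frac{d\log(nN)+\log(1/\delta_0)}N\Big).$$
*On this event, if $\alpha\le1$, then $\mathcal S_{\rm global}\le n^2\alpha\log(e/\alpha)$ for every artefact mask $S$.*

The denominator counts coarse annotations. The number of fine masks is only polylogarithmic in it.

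**Corollary 3.5** (Nonlinear decoders). *Let the logits be $G_\theta(i,u)$ for $\theta\in\Theta\subseteq[-1,1]^p$. Suppose they satisfy the bounds of Assumption 2.1 and the true parameter is admissible. Suppose the maps $\theta\mapsto G_\theta(i,u)$ extend holomorphically to a common complex neighbourhood of $[-1,1]^p$, with a common bound. Then exact unlearning has cost $O(\kappa^2\log^{(3p+9)/2}(nN))$. The constant depends only on $p$, the neighbourhood and the bound.*

The holomorphy condition holds for any fixed network with analytic activations, such as tanh or GELU, on bounded inputs.

**Corollary 3.6** (Outlying masks). *Suppose the data model holds except on an unknown set of at most $R$ images, fixed before the offsets are drawn, whose masks and counts are arbitrary. Given $R$, one can recover all the other masks without error at cost at most $R+9(R+1)Q$.*

The recovered dataset then differs from $D_{\rm fine}$ in at most $R$ images. Gaussian output perturbation need only be calibrated to the influence of $R$ images.

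## 4 The Price of a Certificate

A learner that ignores its data needs no masks, so a lower bound must assume some accuracy. Call $\mathcal A$ *$\eta$-faithful* if, on every admissible dataset, its output reproduces each training mask with probability at least $1-\eta$. Put $\beta=e^\varepsilon\eta+\delta$. The results of this section assume $\beta<1/2$ and are proved in Appendices A.7 and A.8.

**Theorem 4.1** (Lower bound). *There are absolute constants $n,B,d_0$ and $c>0$ with the following property. For all $d\ge d_0$ and $N\ge d^{3/2}$, there is an instance with $\kappa=6$ and one lesion per image on which every $(\varepsilon,\delta)$-certified operator for an $\eta$-faithful learner has cost at least*
$$c\,(1-2\beta)\,d^{3/2}.$$
*This holds even when the operator uses the tight bounding boxes.*

For a learner that fits its training masks, $\eta=0$ and the bound does not depend on $\varepsilon$. For constant $\kappa\ge6$, Theorems 3.3 and 4.1 thus determine the worst-case cost up to logarithmic factors.

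**Proposition 4.2** (Each ingredient is needed). *In each case below there is an instance with constant $n,B,\kappa$ on which the stated bound holds for every $(\varepsilon,\delta)$-certified operator for an $\eta$-faithful learner.*

1. *If masks are requested in uniformly random order, with any stopping rule, the cost is at least $(1-2\beta)^2N/2$, already for $d=2$.*
2. *If all images share one offset, the cost is at least $(1-2\beta)N$, already for $d=3$.*
3. *If no coarse annotations are available, the cost is at least $(1-2\beta)N$ whenever $d\ge d_0$ and $N\le e^{cd}$.*

By the first part, refining a random tenth of the images cannot in general certify against the fully refined reference. By the third, the coarse annotations are needed to unlearn their own errors cheaply.

## 5 Related Work

**Machine unlearning.** The certified operators of Sekhari et al. (2021) and Koloskova et al. (2025) start from a specified split into retained and forgotten data. Goel et al. (2024) introduced corrective unlearning, in which only part of the corrupted data is identified; see also Newatia et al. (2026). The view of mask refinement as unlearning is due to Anonymous (2027), building on Saab et al. (2022). **We bound the annotation needed to certify against the fully corrected dataset.**

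**Active learning.** Requesting a label only when it cannot be inferred is the strategy of Cohn et al. (1994), analysed sharply by Wiener et al. (2015). Known exponential savings for halfspaces use log-concavity (Balcan & Long, 2013), comparison queries (Kane et al., 2017), or full support with a pool whose size depends on the distribution (Sharma, 2026). Beygelzimer et al. (2016) show the benefit of an oracle that searches for counterexamples.

The closest results concern smooth problems (Friedman, 2009; Mahalanabis, 2011; Wang, 2011). The first two linearise along the decision boundary and bound the limiting disagreement coefficient for a fixed smooth density. Proposition 4.2(3) shows that smoothness alone gives no bound polynomial in $d$ and $\log N$ over all datasets. **We obtain such a bound from the lesion count.**

**Coarse annotation.** Xu et al. (2026) show that coarse labels give a bounded gain in a linear Gaussian model. Jafrasteh et al. (2026) use violations of connectivity as a heuristic for choosing images to annotate. Here connectivity certifies a mask, and the gain is exponential.

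**Techniques.** Estimation from dithered inequalities is known as consistent reconstruction. Powell & Whitehouse (2016) prove an error bound of order $d^{3/2}/N$ for independent uniform measurement directions, so the exponent $3/2$ appears there. Our measurement vectors are arbitrary, and all pixels of an image share one offset. We use the log-determinant potential (Srinivas et al., 2010; Abbasi-Yadkori et al., 2011) and sort observations into levels to preserve independence, as in Auer (2002). The reduction in our lower bound is a teaching-set argument (Goldman & Kearns, 1995).

## 6 Limitations

Apart from the outliers of Corollary 3.6, a decoder must reproduce the expert's masks exactly. Small boundary errors on every image are not covered. Features must not depend on the grid offset, which idealises a shift-equivariant encoder. Corners, thin structures and lesions with holes are excluded.

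The constants are large, and we claim no saving on datasets of a few thousand images. We ran no experiments. The powers of $\kappa$ and of the logarithm are not claimed to be optimal. Corollary 3.5 bounds annotation only, and its exponent grows with $p$. Finally, the guarantee is agreement with the fine masks, so any bias in those masks remains.

## 7 Conclusion

For smooth masks realised by a $d$-dimensional decoder, certified unlearning of all coarse annotations takes $\tilde\Theta(d^{3/2})$ fine masks. At that cost the unlearning can be exact. The saving comes from choosing which images the expert outlines, and from using the number of lesions to certify the rest.

## A Proofs

### A.1 Preliminaries

We use four published results. Here $\gamma$ is standard Gaussian measure.

- **(F1)** (Pinelis, 1994.) For vectors $x_j$ in a Hilbert space and independent uniform signs $\sigma_j$, we have $\mathbb P\big(\|\sum\sigma_jx_j\|>z(\sum\|x_j\|^2)^{1/2}\big)\le2e^{-z^2/2}$.
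- **(F2)** (Šidák, 1967.) For slabs $S_j=\{y:|\langle y,x_j\rangle|\le a_j\}$, we have $\gamma(\bigcap S_j)\ge\prod\gamma(S_j)$.
- **(F3)** (Maurey, 1991.) For a Borel set $A$, we have $\gamma(A)\,\gamma\{y:\operatorname{dist}(y,A)\ge r\}\le e^{-r^2/4}$.
- **(F4)** (Blumer et al., 1989.) Suppose a family of events has at most $\Pi$ traces on any $2N$ points. The probability that some member of measure above $\alpha$ misses $N$ independent samples is at most $2\Pi\,2^{-\alpha N/2}$.

Let $f$ be an admissible logit with $k$ lesions and contour $\Gamma$. Its *core* is $\{|f|\ge2\kappa\}$. For $u\in\Gamma$, let $\nu(u)=\nabla f(u)/\|\nabla f(u)\|$.

**Lemma A.1.**

(a) *Every point outside the core is within $2\kappa$ of $\Gamma$. It lies on a curve of length at most $4\kappa$ that joins $\{f\le-2\kappa\}$ to $\{f\ge2\kappa\}$.*

(b) *The core has $k+1$ components: one in each lesion, and one in the background that contains $\partial\Omega$.*

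(c) *If $u\in\Gamma$ and $\|y-u\|\le15\kappa$, then $y\in\Omega$ and*
$$\big|f(y)-\|\nabla f(u)\|\,\langle\nu(u),y-u\rangle\big|\le\frac{\|y-u\|^2}{200\kappa}.$$
*In particular, every circle of radius at most $1$ about $u$ meets $\Gamma$.*

(d) *For $a\le2\kappa$, the set $\{|f|\le a\}$ has area at most $6an^2$.*

*Proof.* The band $\{|f|\le2\kappa\}$ is compact and avoids $\partial\Omega$. Near it the field $\nabla f/\|\nabla f\|^2$ is locally Lipschitz. Inside the band, its flow increases $f$ at unit rate and has speed at most $1$. This gives (a).

The flow deformation retracts $\{f\ge0\}$ onto $\{f\ge2\kappa\}$. Run backwards, it deformation retracts $\{f<0\}$ onto $\{f\le-2\kappa\}$. This gives (b).

Since $f$ is $\kappa$-Lipschitz, $\Gamma$ is at distance at least $15\kappa$ from $\partial\Omega$. Taylor's theorem gives the inequality in (c). For $0<r\le1$ it shows that $f(u+r\nu)>0>f(u-r\nu)$, so $f$ vanishes somewhere on the circle of radius $r$.

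For (d), tile $\Omega$ by unit squares. If a square meets $\{|f|\le a\}$, then $f$ has derivative at least $1/2$ in one fixed direction throughout that square. Each line in this direction meets the set, within the square, in length at most $4a$. The square therefore contributes area at most $4\sqrt2\,a$. ∎

### A.2 Proof for Proposition 3.1

*Proof.* Drop the index $i$. Since $w^*\in V$, we have $|f|\le\kappa+\kappa/\sqrt2<2\kappa$ on $Z$. So $Z$ misses the core, and each core component lies in one component of $\Omega\setminus Z$.

Consider a far pixel. If it lies in the core, its component of $\Omega\setminus Z$ contains a core component. If it does not, the curve of Lemma A.1(a) avoids $Z$, so its component contains at least two core components.

Suppose the Count step passes. Then $k+1$ components each contain a core component, and there are only $k+1$ core components. So each contains exactly one, and every far pixel lies in the core. The component containing $\partial\Omega$ holds the negative core component, and the others hold positive ones. Hence $w^*\in V'$, and a mask shared by all of $V'$ equals $Y$. ∎

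### A.3 Proof for Proposition 3.2

*Proof.* If $k=0$, Lemma A.1(a) shows that the core is all of $\Omega$. Then $Z$ is empty, every pixel is far, and Infer returns the empty mask. So let $k\ge1$.

If $e(u)>\kappa/4$ for some $u\in\Gamma$, the conclusion holds because $\operatorname{dist}(u,P)\le1/\sqrt2$. Assume from now on that $e\le\kappa/4$ on $\Gamma$.

**The Count step passes.** The function $e$ is $\kappa$-Lipschitz. The pixel nearest to any $u\in\Gamma$ thus has $e\le\kappa/4+\kappa/\sqrt2\le\kappa$, so $\Gamma\subseteq Z$. Distinct core components therefore lie in distinct components of $\Omega\setminus Z$.

Fix $u\in\Gamma$ and $\nu=\nu(u)$. By Lemma A.1(c), on the disc of radius $5\kappa$ about $u\pm8\kappa\nu$ we have
$$\pm f\ge3\kappa-\frac{(13\kappa)^2}{200\kappa}>2\kappa.$$
These discs miss $Z$. So the pixels $p^\pm(u)$ nearest to $u\pm8\kappa\nu$ are far and lie in the core.

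On the segment joining $u-8\kappa\nu$ to $u+8\kappa\nu$, the slope of $f$ is at least $0.92$. In particular, $p^+(u)$ lies in the same lesion as $u$. Every lesion contains a contour point, so every core component contains a far pixel. By Appendix A.2, no other component of $\Omega\setminus Z$ contains one. The count is therefore $k+1$.

**A disagreement is visible on the contour.** Since Infer abstains and $w^*\in V'$, some $w\in V'$ disagrees with $w^*$ at a pixel $v$. This pixel is not far. By Lemma A.1(a), it is within $6\kappa$ of $\Gamma$. Let $u$ be a nearest point of $\Gamma$, so that $v=u+s\nu(u)$ with $|s|\le6\kappa$. By the slope bound above, $Y(v)=1$ exactly when $s\ge0$.

Let $\psi(r)=g_w(u+r\nu(u))$ for $|r|\le8\kappa$. The constraints at $p^\pm(u)$ give
$$\psi(8\kappa)-\psi(-8\kappa)\ge(4-\sqrt2)\kappa.$$
So $\psi'$ has average at least $0.16$. By Assumption 2.1, it differs from its average by at most $8\kappa/(100\kappa)=0.08$. Thus $\psi'\ge1/14$ throughout.

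If $s\ge0$, then $\psi(s)<0$, so $\psi(0)<-s/14$. If $s<0$, then $\psi(s)\ge0$, so $\psi(0)\ge|s|/14$. In both cases $\|v-u\|\le14|g_w(u)|\le14e(u)$. ∎

### A.4 From One-Sided Constraints to Two-Sided Bounds

By Proposition 3.1 and induction, $\hat Y_i=Y_i$ and $w^*\in V_i$ for every $i$. Put
$$e_i(u)=\sup_{w\in V_i}|g_{i,w}(u)|.$$
This function is $\kappa$-Lipschitz and depends only on $U_1,\dots,U_{i-1}$. We may assume $n\ge30\kappa$, since otherwise there are no lesions and no requests.

Fix a scale $t\in[\tau,1/4]$ and set
$$L=\big\lceil\log_2(1+\sqrt NB/\tau)\big\rceil,\qquad z^2=2\log(36LNn^2\tau^{-2}),\qquad\lambda=\frac1{2z}.$$
Both $L$ and $z^2$ are $O(\Lambda)$. The following process is used only in the analysis.

**The levels.** We keep $L$ lists of vectors, initially empty. List $\ell$ defines $H_\ell=t^2I+\sum bb^\top$, summed over its members, and the norm $\|x\|_\ell=\langle x,H_\ell^{-1}x\rangle^{1/2}$. A vector is *settled* if $\|x\|_\ell\le\lambda$ for every $\ell$. A point $u\in\Gamma_i$ is settled if $\phi_i(u)$ is settled just before image $i$.

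**One step.** The *torus distance* of two points is their distance modulo $\mathbb Z^2$. Before revealing $U_i$, choose a largest family $u_1,\dots,u_q$ of unsettled points of $\Gamma_i$ with pairwise torus distance at least $2t$. Make this choice by a fixed rule that depends only on $i$ and the lists.

Let $E_l^\pm$ be the open disc of radius $t/4$ about $u_l\pm\frac t2\nu(u_l)$. These $2q$ discs are disjoint modulo $\mathbb Z^2$. So at most one contains a pixel, and each does so with probability $\pi t^2/16$. If $E_l^\sigma$ contains a pixel, *insert* $b=\phi_i(u_l)$ into the first list $\ell$ with $\|b\|_\ell>\lambda$, and record its sign $\sigma$ separately.

The process has five properties.

- **(P1)** Given the past, an insertion occurs with probability $q\pi t^2/8$.
- **(P2)** An inserted vector satisfies $\sigma\langle w,b\rangle\ge-\kappa t$ for all $w\in V_{i+1}$. Indeed, $\sigma f_i>0$ on $E_l^\sigma$ by Lemma A.1(c). So $\sigma g_{i,w}\ge0$ at a pixel within $t$ of $u_l$.
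- **(P3)** Given the history of insertions without their signs, the signs are independent and uniform. Indeed, the discs at each step depend only on that history, and both signs have the same probability.
- **(P4)** Every member of list $\ell\ge2$ has $\|b\|_{\ell-1}\le\lambda$. This holds at insertion, and the norms only decrease.
- **(P5)** Each list has at most $M=2d_e/\lambda^2$ members. Each insertion raises $\log\det(H_\ell/t^2)$ by at least $\log(1+\lambda^2)\ge\lambda^2/2$, and this quantity never exceeds $d_e$.

**Lemma A.2.** *Let $K=9\kappa\sqrt{d_e}$. For each $i$, with probability at least $1-1/N$, every settled $u\in\Gamma_i$ has $e_i(u)\le Kt$.*

*Proof.* Condition on the unsigned history before image $i$, and fix a settled vector $x$. We write $x$ as a nonnegative combination of the signed vectors $\sigma b$, up to small errors, by passing a residual down the lists.

Set $r_L=x$. For $\ell=L,\dots,2$, let $(b_j,\sigma_j)$ be the members of list $\ell$ and their signs, and define
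$$c_j=\langle b_j,H_\ell^{-1}r_\ell\rangle,\qquad r_{\ell-1}=-\sum_j|c_j|\sigma_jb_j.$$
Write $\rho_\ell=\|r_\ell\|_\ell$. The definition of $H_\ell$ gives
$$r_\ell=\sum_jc_jb_j+t^2H_\ell^{-1}r_\ell,\qquad\sum_jc_j^2+t^2\|H_\ell^{-1}r_\ell\|^2=\rho_\ell^2.$$
Hence
$$r_\ell-r_{\ell-1}=\sum_j(c_j\sigma_j+|c_j|)\,\sigma_jb_j+t^2H_\ell^{-1}r_\ell.$$
The coefficients $c_j\sigma_j+|c_j|$ are nonnegative and sum to at most $2\sqrt M\rho_\ell$. By (P2) and $\|w\|\le1$, every $w\in V_i$ satisfies
$$\langle w,r_\ell-r_{\ell-1}\rangle\ge-(2\kappa\sqrt M+1)\,t\rho_\ell.\tag{1}$$

The vector $r_\ell$ and the numbers $c_j$ depend only on the signs in lists above $\ell$. Condition on those signs, and apply (F1) in the norm $\|\cdot\|_{\ell-1}$. By (P3) and (P4),
$$\rho_{\ell-1}\le z\lambda\rho_\ell=\rho_\ell/2$$
except with probability $2e^{-z^2/2}$.

Suppose this holds at every level. Since $\rho_L\le\lambda\le1/2$, we get $\sum_\ell\rho_\ell\le2\lambda\le1$ and
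$$\|r_1\|\le(t+\sqrt NB)\rho_1\le(t+\sqrt NB)2^{-L}\le t.$$
Summing (1) and using (P5), every $w\in V_i$ satisfies
$$\langle w,x\rangle\ge-(4\kappa\sqrt{2d_e}+2)t\ge-8\kappa\sqrt{d_e}\,t.$$
The same argument applies to $-x$. So $\sup_{w\in V_i}|\langle w,x\rangle|\le8\kappa\sqrt{d_e}\,t$, except with probability $4Le^{-z^2/2}$.

Finally, tile $\Omega$ by at most $(3n/\tau)^2$ squares of diameter at most $t$. Pick one settled point of $\Gamma_i$ from each square that has one. These points depend only on the unsigned history. By the choice of $z$, the bound holds at all of them with probability at least $1-1/N$. Passing to the remaining settled points adds at most $\kappa t$. ∎

### A.5 Proof for Theorem 3.3

*Proof.* Correctness was shown at the start of Appendix A.4. For the cost we may assume $d_e\le N$, since there are at most $N$ requests.

Let $s_0$ be the largest power of $2$ not exceeding $1/(84\kappa n^2N)$. Consider the $O(\Lambda)$ scales $s\in\{1,\frac12,\dots,s_0\}$. For each, run a separate copy of the process with $t=s/(4K)$. This value lies in $[\tau,1/4]$, because $\kappa\le n/30$ and $d_e\le N$.

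Let $A_{i,s}=\{u\in\Gamma_i:e_i(u)\ge s\}$. Let $F_{i,s}$ be the event that a pixel lies within $28s$ of a point of $A_{i,s}$.

Suppose mask $i$ is requested, and take $u$ from Proposition 3.2.

- If $e_i(u)\ge1$, then $F_{i,1}$ occurs.
- If $s\le e_i(u)<2s$ for one of the scales, then $F_{i,s}$ occurs.
- If $e_i(u)<s_0$, then a pixel lies in $\{|f_i|\le14\kappa s_0\}$.

The expected number of pixels in a set is its area. By Lemma A.1(d), the last case has probability at most $1/N$. Therefore
$$\text{cost}\le1+\sum_s\sum_i\mathbb P(F_{i,s}).\tag{2}$$

Fix $i$ and $s$. Condition on values of $U_1,\dots,U_{i-1}$ for which the conclusion of Lemma A.2 holds. Take a maximal family $a_1,\dots,a_p$ in $A_{i,s}$ with pairwise torus distance at least $2s$. On $F_{i,s}$, the offset $U_i$ is within torus distance $30s$ of some $a_j$. So the conditional probability of $F_{i,s}$ is at most $900\pi ps^2$.

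By Lemma A.1(c), we can choose points of $\Gamma_i$ at distances $0,2t,4t,\dots$ from each $a_j$, up to distance $s/(4\kappa)$. This gives at least $ps/(8\kappa t)$ points, with two properties.

- Each has $e_i\ge3s/4>Kt$, so it is unsettled.
- Their pairwise torus distances are at least $2t$. Points around the same $a_j$ have Euclidean distance in $[2t,1/2]$, which equals their torus distance. Points around different $a_j$ have torus distance at least $2s-s/2\ge2t$.

Hence $q\ge ps/(8\kappa t)$. By (P1), an insertion has conditional probability at least $\pi pst/(64\kappa)$. Since $s/t=4K$, comparing the two probabilities gives
$$\mathbb P(F_{i,s})\le C'\kappa K\;\mathbb P(\text{insertion at image }i\text{ and scale }s)+\frac1N$$
for an absolute constant $C'$.

By (P5), each scale has at most $LM=O(d_e\Lambda^2)$ insertions. Substituting in (2),
$$\text{cost}\le1+O(\Lambda)\,(C'\kappa KLM+1)=O(\kappa^2d_e^{3/2}\Lambda^3).\qquad∎$$

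### A.6 Proofs for the Corollaries

*Proof for Corollary 3.4.* The output fits $N$ independent true masks. By Sauer's lemma, linear decoders produce at most $(2Nn^2+1)^d$ labellings of $2N$ images. Applying (F4) to the events $\{Y^w\ne Y\}$ gives the bound on $\alpha$.

Fix a pixel index $v$. Put $p=\mathbb P(\hat Y_v=1)$ and $a=\mathbb P(\hat Y_v=1,Y_v=0)\le\alpha$. Mutual information is at most entropy. With $H_b$ the binary entropy,
$$p\,I(S_v;Y_v\mid\hat Y_v=1)\le pH_b(a/p)\le a\log(ep/a)\le\alpha\log(e/\alpha).$$
Summing over $v$ completes the proof. ∎

*Proof for Corollary 3.5.* Expand $G_\theta(i,u)=\sum_{\mathbf m\in\mathbb N_0^p}c_{\mathbf m}(i,u)T_{\mathbf m}(\theta)$ in products of Chebyshev polynomials. Cauchy's estimate on a product of Bernstein ellipses gives $|c_{\mathbf m}|\le C_0\rho^{-|\mathbf m|}$. Here $C_0$ and $\rho>1$ do not depend on $(i,u)$.

With $\zeta^2=\sum_{\mathbf m}\rho^{-|\mathbf m|}$, define vectors in $\ell^2$ by
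$$w(\theta)_{\mathbf m}=\zeta^{-1}\rho^{-|\mathbf m|/2}T_{\mathbf m}(\theta),\qquad\phi_i(u)_{\mathbf m}=\zeta\rho^{|\mathbf m|/2}c_{\mathbf m}(i,u).$$
Then $G_\theta=\langle w(\theta),\phi\rangle$, $\|w(\theta)\|\le1$ and $\|\phi\|\le C_0\zeta^2$.

Let $W$ be the closed convex hull of $w(\Theta)$. The bounds of Assumption 2.1 pass to convex combinations and uniform limits, so they hold on $W$. Hadamard's inequality bounds the log-determinant defining $d_e$ by
$$\sum_{\mathbf m}\log\big(1+N\tau^{-2}C_0^2\zeta^2\rho^{-|\mathbf m|}\big)=O\big(\log^{p+1}(nN)\big).$$
Now apply Theorem 3.3. ∎

*Proof for Corollary 3.6.* Keep $3R+1$ sets of decoders, each initially $W$. On image $i$, run Infer with each set, treating an undefined call as an abstention. Accept a mask if at least $R+1$ calls return it, and otherwise request the mask. Add the constraints of the resulting mask to one set, whose index $J_i$ is drawn uniformly and independently.

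Call an image *regular* if it is not an outlier. Call a set *clean* if it never receives an outlier. At least $2R+1$ sets are clean. By induction and Proposition 3.1, clean sets contain $w^*$, and a wrong mask for a regular image gets at most $R$ votes. So every regular mask is recovered. If a regular mask is requested, at least $R+1$ clean sets abstained.

For a regular image $i$, consider the decoders consistent with the true masks of the earlier regular images assigned to index $j$. Let $X_{ij}$ indicate that Infer abstains on image $i$ with this set. When set $j$ is clean, this is the actual call.

Apply Theorem 3.3, conditionally on the assignment, to the regular images with index $j$. This gives $\mathbb E\sum_iX_{ij}\mathbf 1[J_i=j]\le Q$. Since $X_{ij}$ is independent of $J_i$, we get $\mathbb E\sum_iX_{ij}\le(3R+1)Q$. The cost is therefore at most
$$R+\frac{(3R+1)^2}{R+1}Q\le R+9(R+1)Q.\qquad∎$$

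### A.7 Proof for Theorem 4.1

Fix the scenes, the offsets and $w^*$. Call image $i$ *essential* if some admissible $w'$ changes mask $i$ but changes no other mask and no information initially given to the operator.

**Lemma A.3.** *A certified operator for an $\eta$-faithful learner requests each essential mask with probability at least $1-2\beta$.*

*Proof.* Consider the event that the output model gives image $i$ the mask $Y_i^{w^*}$. By the certificate and faithfulness, it has probability at least $1-\beta$ under $w^*$ and at most $\beta$ under $w'$. With shared randomness, the two runs coincide unless mask $i$ is requested. ∎

*Proof for Theorem 4.1.*

**The scenes.** On the unit square with centre $o$, let $F(\xi)=\frac14-4\|\xi-o\|^2$. Its zero set is a circle of radius $1/4$, which contains $\xi_0=o+(1,1)/(4\sqrt2)$. Let $\Psi\ge0$ be smooth and supported within $1/20$ of $\xi_0$, with $\Psi(\xi_0)>0$ and $\|\nabla\Psi\|\le1/4$. For $|a|\le1$ put
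$$h_a(u)=n(F+a\Psi)(u/n).$$

Fix $n$ to be a sufficiently large constant. Each $h_a$ has gradient at most $6$ and Hessian $O(1/n)$. It decreases along rays from the centre, has slope at least $1$ outside radius $n/5$, and is at most $-3n/4$ on the border. So it is an admissible logit with $\kappa=6$ and one lesion.

The support of $\Psi$ lies within $\ell_\infty$ distance $0.23$ of $o$, while the circle reaches $0.25$ on all four sides. So the bounding box does not depend on $a$.

Let $m=d-1$. For unit vectors $x_i\in\mathbb R^m$, set
$$\phi_i(u)=\sqrt2\,n\big(F(u/n),\ \Psi(u/n)x_i\big),\qquad W=\{(1,\theta)/\sqrt2:\|\theta\|\le1\}.$$
The decoder $\theta$ has logit $h_{\langle\theta,x_i\rangle}$ on scene $i$. Every decoder is admissible, and the true one is $\theta=0$.

**Thresholds.** Let $T_i$ be the infimum of $|a|$ over those $a$ for which $h_a$ and $h_0$ give different masks on $P_i$. Let $T_i^+$ be the same infimum over $a>0$. For large $n$, the region $\{h_0<0<h_1\}$ always contains a pixel, so $0<T_i^+<1$. Every $a>T_i^+$ changes the mask. There are constants $c_1,C_1>0$ such that
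$$\mathbb P(T_i\le a)\le C_1a\quad(a>0),\qquad\mathbb P(T_i^+<a)\ge c_1a\quad(0<a\le1).\tag{3}$$
The first event requires a pixel in $\{|h_0|\le an\max\Psi\}$, which has area $O(a)$. The second occurs if a pixel lies in $\{h_0<0<h_a\}$. Within distance $1/2$ of $n\xi_0$, that region has area $\Omega(a)$ and projects injectively to the torus.

**Many images are essential.** Draw $x_j=G_j/\|G_j\|$ for independent standard Gaussian vectors $G_j$. Fix $i$, put $\rho=c_2m/N$ for a small constant $c_2\le1/3$, and let
$$A=\{y\in\mathbb R^m:|\langle y,x_j\rangle|\le T_j/(2\rho)\text{ for all }j\ne i\}.$$
Let $\chi(a)=-\log\mathbb P(|\mathcal N(0,1)|\le a)$. This function is decreasing, and $I_0=\int_0^\infty\chi$ is finite. By (F2) and (3),
$$\mathbb E[-\log\gamma(A)]\le\sum_{j\ne i}\mathbb E\,\chi\Big(\frac{T_j}{2\rho}\Big)\le2\rho C_1I_0N\le\frac m{256}$$
when $c_2$ is small enough. So $\gamma(A)\ge e^{-m/128}$ with probability at least $1/2$.

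Condition on such a set $A$, which is independent of $G_i$. By (F3), $\operatorname{dist}(G_i,A)<\sqrt m/4$ except with probability $e^{-m/128}$. For large $m$, with probability at least $1/2$, this holds together with $\sqrt m/2\le\|G_i\|\le2\sqrt m$.

Take $y\in A$ within $\sqrt m/4$ of $G_i$, and let $\theta=\rho y$. Then
$$\|\theta\|\le\frac{3c_2m^{3/2}}N\le1,\qquad\langle\theta,x_i\rangle\ge\frac{\rho\sqrt m}4,\qquad|\langle\theta,x_j\rangle|\le\frac{T_j}2\quad(j\ne i).$$
The decoder $\theta$ changes no mask $j\ne i$. It changes mask $i$ if $T_i^+<\rho\sqrt m/4$. This event is independent of $A$ and $G_i$, and by (3) it has probability at least $c_1\rho\sqrt m/4$.

The expected number of essential images is therefore at least
$$N\cdot\frac14\cdot\frac{c_1\rho\sqrt m}4=\frac{c_1c_2}{16}\,m^{3/2}.$$
Some fixed choice of $x_1,\dots,x_N$ attains this bound in expectation over the offsets. Lemma A.3 completes the proof. ∎

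### A.8 Proof for Proposition 4.2

*Proof.* **Part 1.** Use the scenes of Appendix A.7 with $d=2$ and all $x_i=1$. The law of $T_i^+$ has no atoms, because each curve $\{h_a=0\}$ has area zero. So almost surely one image has the strictly smallest $T_i^+$. A slightly larger $\theta$ shows that this image is essential.

Its position in the order is uniform on $\{1,\dots,N\}$. By Lemma A.3, the operator reaches it on an event of probability at least $1-2\beta$. The integral of the position over any such event is at least $(1-2\beta)^2N/2$.

**Part 2.** Use the same scenes with $d=3$ and distinct $x_i$ on a quarter circle. All images now share one threshold $T^+\in(0,1)$. Take $\theta=ax_i$ with $a$ slightly above $T^+$. Then $\langle\theta,x_i\rangle>T^+$, while $0\le\langle\theta,x_j\rangle<T^+$ for $j\ne i$. So every image is essential, and Lemma A.3 applies.

**Part 3.** In the construction, replace $F$ by $-1$. Let $\Psi$ be a smooth, radially nonincreasing bump supported within $1/4$ of $o$, with maximum $3/2$ and slope at least $2$ where $\Psi=1$. For suitable constants $\kappa$ and $n$, the logit $h_a$ is admissible with no lesion when $a\le1/2$, and with one lesion when $a=1$.

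For $N\le e^{cd}$ there are unit vectors $x_1,\dots,x_N$ with pairwise inner products at most $1/2$. The admissible decoder $\theta=x_i$ differs from $\theta=0$ on mask $i$ alone. Without coarse annotations every image is essential, and Lemma A.3 applies. ∎
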